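\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\rend}{\hfill$\bullet$}

\title{A short proof of the transmission rate bounds for scalar
event-triggered control with bounded delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the necessary and the sufficient transmission
rates obtained by Khojasteh, Tallapragada, Cort\'es and Franceschetti
for event-triggered stabilization of a scalar, undisturbed linear plant
over a channel with unknown, bounded delay. Dividing the estimation
error by the triggering threshold shows that the time between two events
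is determined by the relative quantization error alone. The necessary
rate then follows by covering two intervals. Like the original result,
it assumes $\nu$-precision and decoding from the current packet and its
arrival time. The sufficient rate follows by sending a rounded
triggering time modulo an integer to a controller that remembers one
sign. Packet size is measured by the logarithm of the alphabet size, and
both bounds are at least as strong as the original ones. We also extend
the necessary rate to policies with arbitrary memory whose packet sizes
are fixed in advance. For these policies, we find the largest delay
bound at which only finitely many packets need a payload.
\end{abstract}

\section{Introduction}

When a feedback loop is closed over a digital channel, the controller
must learn about the state at least as fast as the unstable dynamics
spreads it out. Data-rate theorems make this requirement
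precise~\cite{TM,NE}. In event-triggered control~\cite{Tab}, the state
decides when a packet is sent, so part of the required information
travels in the transmission times. Kofman and Braslavsky~\cite{KB}
observed that, without delay, an arbitrarily small payload rate is then
enough. Ling~\cite{Ling} and Linsenmayer, Blind and
Allg\"ower~\cite{LBA} studied scalar plants with small delays.

Khojasteh, Tallapragada, Cort\'es and Franceschetti~\cite{KTCF} treated
every delay bound, for an exponentially decaying triggering threshold.
Their main results are a necessary rate, which exhibits a phase
transition in the delay, and a sufficient rate
\cite[Theorems~2 and~3]{KTCF}. The proofs use five lemmas: an inclusion
between two uncertainty sets, a covering bound, two separate estimates
of the triggering rate, and a tolerance for quantizing time. These are
combined with a two-level quantizer that has a sign bit, a parity bit
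and a slack parameter. The companion paper~\cite{time} restates the
results, and the extension to disturbances~\cite{dist} follows the same
plan of proof.

The contribution of this paper is a simpler proof of both theorems. One
identity replaces the two estimates of the triggering rate and also
gives the quantization tolerance. Fixing the reception time removes the
second uncertainty set and the inclusion lemma. A single residue
replaces the two-level quantizer, and rounding in one direction removes
the sign bit. The proof is contained in Section~\ref{sec:main} and uses
no outside result. Section~\ref{sec:memory}, which the proof does not
need, extends the necessary rate to policies with memory and prescribed
packet sizes. We consider only scalar plants, and do not revisit the
results of~\cite{KTCF} on the access rate or on vector systems.

Several ingredients come from earlier work. The decoding
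formula~\eqref{eq:dec} is that of~\cite{KTCF}, and the
identity~\eqref{eq:key} appears, for one particular quantizer, inside
the proof of \cite[Theorem~4]{KTCF}. Covering arguments are standard in
this subject~\cite{TM}. Sending a residue to a receiver with side
information is an instance of coding by graph coloring~\cite{Wit}, here
a periodic coloring of the line~\cite{EES}. In
Section~\ref{sec:memory}, the channel releases packets on a grid, like
the jammers of Giles and Hajek~\cite{GH}, and we sum over symbol
durations as in Shannon's noiseless channel~\cite{Sh}.

\subsubsection*{Notation}
We write $\log$ for the base $2$ logarithm, $\ln$ for the natural
logarithm, $\lceil\cdot\rceil$ for the ceiling, and $f(t^+)$ for a right
limit. The index $k$ of an event is dropped when it plays no role.

\section{Problem formulation}

We recall the model of~\cite{KTCF} and fix how bits are counted.

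\subsection{System model}

The plant is $\dot x=Ax+Bu$, with real $A>0$ and $B\ne0$. The controller
keeps an estimate $\hat x$, which obeys $\dot{\hat x}=A\hat x+Bu$
between receptions. The sensor knows the error $z=x-\hat x$, and both
ends know the time. The $k$th packet is sent at time $t_s^k$ and arrives
intact at time $t_c^k$. The delay $\Delta_k=t_c^k-t_s^k$ is an arbitrary
element of $[0,\gamma]$, where $\gamma>0$ is known. The $k$th triggering
interval is $\Delta_k'=t_s^{k+1}-t_s^k$.

\subsection{Triggering strategy and controller dynamics}

Fix $v_0,\sigma>0$ and $0<\rho_0<1$, and let $v(t)=v_0e^{-\sigma t}$.
Initially $|z(0)|<v_0$, and a packet is sent whenever $|z(t)|=v(t)$. On
reception, the controller adds a correction $\bar z$ to $\hat x$, so
that $z(t_c^+)=z(t_c)-\bar z$. A \emph{policy} is a deterministic rule
for choosing the packets and the corrections. It is \emph{valid} if, for
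all initial conditions and delays, every reception satisfies
\begin{equation}\label{eq:jump}
 |z(t_c^+)|\le r\,v(t_s),\qquad r:=\rho_0e^{-\sigma\gamma}.
\end{equation}
We use the abbreviations
\begin{equation*}
 a=A+\sigma,\qquad \eta=\rho_0e^{-a\gamma},\qquad
 \kappa=\frac{e^{a\gamma}-1}{\rho_0}.
\end{equation*}

\subsection{Information transmission rate}

A packet drawn from an alphabet of $M$ symbols has size $\log M$ bits.
For $M=1$ the packet is empty, and only its arrival time is informative.
If $b_s(t)$ is the total size of the packets sent up to time $t$, the
transmission rate is
\[
 R_s=\limsup_{t\to\infty}\frac{b_s(t)}{t}.
\]

A \emph{quantizer} consists of two maps. The encoder maps the sign of
$z(t_s)$ and the time $t_s$ to one of $M$ symbols. The decoder maps the
symbol and the time $t_c$ to $\bar z$. We require~\eqref{eq:jump} for
both signs, all $t_s>0$ and all $t_c\in[t_s,t_s+\gamma]$. A policy is
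\emph{memoryless} if each packet is handled by a quantizer. The
quantizer, and with it the packet size, may change from one event to the
next in any manner.

This is the setting of the necessary condition
in~\cite[Section~IV-A]{KTCF}. There, the controller regards both signs
and all $t_s\in[t_c-\gamma,t_c]$ as possible at each reception, and the
packet size is counted by the number of quantization cells.

\section{Necessary and sufficient conditions on the transmission
rate}\label{sec:main}

Both conditions rest on the following description of one cycle. Define
the normalized error and the relative quantization error by
\[
 w(t)=\frac{z(t)}{v(t)},\qquad
 \varepsilon_k=\frac{|z(t_c^{k+})|}{|z(t_c^k)|}.
\]
Between receptions $\dot z=Az$, and hence $\dot w=aw$. Events occur when
$|w|=1$.

\begin{lemma}\label{lem:cycle}
Condition~\eqref{eq:jump} at the $k$th reception is equivalent to
$\varepsilon_k\le re^{-A\Delta_k}$. When it holds,
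$|w(t_c^{k+})|\le\rho_0$ and
\begin{equation}\label{eq:key}
 a\,\Delta_k'=\ln(1/\varepsilon_k).
\end{equation}
If $\varepsilon_k=0$, this means that no further event occurs.
\end{lemma}
\begin{proof}
The equivalence follows from $|z(t_c)|=v(t_s)e^{A\Delta}$.
Dividing~\eqref{eq:jump} by $v(t_c)$ gives
$|w(t_c^+)|\le re^{\sigma\Delta}\le\rho_0<1$. From one event to the
next, $|w|$ starts at $1$, is multiplied by $e^{a\Delta_k'}$ along the
flow and by $\varepsilon_k$ at the jump, and ends at $1$. Thus
$\varepsilon_ke^{a\Delta_k'}=1$.
\end{proof}

In particular, under a valid policy at most one packet is in transit,
events do not accumulate, and $|w|\le e^{a\gamma}$ at all times. The
last bound reads
\begin{equation}\label{eq:decay}
 |z(t)|\le v_0e^{(A+\sigma)\gamma}e^{-\sigma t}.
\end{equation}

\subsection{Necessary condition on the transmission rate}

By~\eqref{eq:key}, very accurate corrections make events rare. The
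following hypothesis, which is \cite[Assumption~1]{KTCF}, limits the
accuracy.

\begin{assumption}[$\nu$-precision]\label{as:nu}
There are $\nu\ge1$, an initial condition, and a delay realization with
$\Delta_k\le\frac1A\ln(1+2r)$, such that
$|z(t_c^{k+})|\ge r\,v(t_s^k)/\nu$ for all $k$.
\end{assumption}

\begin{theorem}\label{thm:nec}
Let a valid memoryless policy satisfy Assumption~\ref{as:nu}. For the
initial condition and delays in that assumption,
\begin{equation}\label{eq:nec}
 R_s\ge\frac{a}{\ln\nu+\ln(2+1/r)}\,\max\{0,\log\kappa\}.
\end{equation}
In particular, the bound of \cite[Theorem~2]{KTCF} holds:
\begin{equation}\label{eq:nec0}
 R_s\ge\frac{A+\sigma}{\ln\nu+\ln(2+\frac{e^{\sigma\gamma}}{\rho_0})}
 \max\Big\{0,\log\frac{e^{A\gamma}-1}{\rho_0e^{-\sigma\gamma}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Take any quantizer and fix $t_c>\gamma$. As the sign and
$t_s\in[t_c-\gamma,t_c]$ vary, $w(t_c)$ takes every value in
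$\pm[1,e^{a\gamma}]$. By Lemma~\ref{lem:cycle}, each value is within
$\rho_0$ of one of the $M$ possible normalized corrections
$\bar z/v(t_c)$. Comparing lengths gives
$2\rho_0M\ge2(e^{a\gamma}-1)$. So every packet has size at least
$\max\{0,\log\kappa\}$.

In the execution of Assumption~\ref{as:nu}, we have
$|z(t_c^k)|\le(1+2r)v(t_s^k)$, so $1/\varepsilon_k\le\nu(2+1/r)$.
By~\eqref{eq:key},
\begin{equation}\label{eq:T}
 \Delta_k'\le\frac{\ln\nu+\ln(2+1/r)}{a}\qquad\text{for all }k.
\end{equation}
Dividing the packet size by this interval proves~\eqref{eq:nec}.
Finally, $\kappa\ge(e^{a\gamma}-e^{\sigma\gamma})/\rho_0
=(e^{A\gamma}-1)/r$, which gives~\eqref{eq:nec0}.
\end{proof}

\subsection{Phase transition behavior}

The right side of~\eqref{eq:nec} is positive exactly when $\gamma$
exceeds
\[
 \gamma^*=\frac{\ln(1+\rho_0)}{A+\sigma}.
\]
The right side of~\eqref{eq:nec0} becomes positive at the critical delay
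$\gamma_c$ of~\cite{KTCF}, which solves
$e^{a\gamma}=e^{\sigma\gamma}+\rho_0$. Hence $\gamma^*<\gamma_c$. For
$A=5$, $\sigma=3$ and $\rho_0=0.7$, the two values are about $0.066$ and
$0.086$. At $\gamma=(\ln2)/A$, the right side of~\eqref{eq:nec0} is
\[
 \frac{A+\sigma}{\ln2}\cdot\frac{\ln(1/r)}{\ln\nu+\ln(2+1/r)}.
\]
As $\rho_0\to0$ with $\nu$ fixed, this tends to $(A+\sigma)/\ln2$, the
value that the data-rate theorem prescribes for decay rate $\sigma$.

\subsection{Sufficient condition on the transmission rate}

Let
\[
 d=\frac{\ln(1+\eta)}{a},\qquad X=\frac{\gamma}{d}.
\]
The proof below shows that it is enough to know $t_s$ to within $d$. The
number $X$ is the length of the delay window in this unit.

\begin{theorem}\label{thm:suf}
There is a valid policy, in which the controller remembers one sign
between packets, such that for every $|z(0)|<v_0$ and every delay
realization, \eqref{eq:decay} holds and
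\begin{equation}\label{eq:suf}
 R_s\le\frac{a}{\ln(1/\eta)}\,\max\{0,\log 2X\}.
\end{equation}
In particular, for every $b>1$, the rate of \cite[Theorem~3]{KTCF},
\begin{equation}\label{eq:suf0}
 \frac{A+\sigma}{-\ln(\rho_0e^{-\sigma\gamma})}
 \max\Big\{0,1+\log\frac{b\gamma(A+\sigma)}
 {\ln(1+\rho_0e^{-(A+\sigma)\gamma})}\Big\},
\end{equation}
is sufficient, and so is any larger rate.
\end{theorem}
\begin{proof}
Suppose that the controller knows the sign $\theta$ of $z(t_s)$ and a
time $q$ with $|q-t_s|\le d$. It applies the correction
\begin{equation}\label{eq:dec}
 \bar z=\theta\,v(t_c)\,e^{a(t_c-q)}.
\end{equation}
The same formula with $t_s$ in place of $q$ gives $z(t_c)$, so
\[
 z(t_c^+)=z(t_c)\big(1-e^{a(t_s-q)}\big).
\]
Hence $\varepsilon\le e^{ad}-1=\eta=re^{-A\gamma}$. By
Lemma~\ref{lem:cycle}, \eqref{eq:jump} holds and the next triggering
interval is at least $\ln(1/\eta)/a$. Moreover, if $q\ge t_s$, the error
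keeps its sign or vanishes for good, so the sign need not be sent again.

It remains to supply $\theta$ and $q$. The first packet uses one extra
bit for the sign. Apart from this, all packets follow one row of the
table below, where $j=\lceil t_s/d\rceil$.
\begin{center}
\begin{tabular}{c|c|c|c}
 range & $M$ & payload & $q$\\ \hline
 $X\le1$ & $1$ & none & $t_c$\\
 $1<X\le2$ & $2$ & $\theta$ & $t_c-d$\\
 $X>2$ & $\lceil X\rceil+1$ & $j\bmod M$ & $jd$
\end{tabular}
\end{center}
In the last row the controller can recover $j$. Indeed, $j$ lies between
$\lceil t_c/d-X\rceil$ and $\lceil t_c/d\rceil$, and this range contains
at most $M$ consecutive integers. In the first and last rows
$0\le q-t_s\le d$, so the sign stays known. In the middle row the sign
is sent, and $|q-t_s|=|\Delta-d|\le d$.

In every row $M\le\max\{1,2X\}$. Dividing $\log M$ by $\ln(1/\eta)/a$
proves~\eqref{eq:suf}. Since $\eta\le r$ and $b>1$, the right side
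of~\eqref{eq:suf} is at most~\eqref{eq:suf0}.
\end{proof}

Stabilization follows as usual. If $u=-K\hat x$ with $A-BK<0$, then
$\dot x=(A-BK)x+BKz$, and~\eqref{eq:decay} makes $x$ decay
exponentially.

\begin{remark}
The quantizer of~\cite{KTCF} divides an interval into $2^{g-2}$ parts,
so it is defined for integers $g\ge2$, and it takes $2^g\ge2bX$. For
such $g$, our construction needs no memory. The sensor sends $\theta$
together with the index of the multiple of $2d$ nearest to $t_s$ (ties
rounded down), reduced modulo $\lceil X/2\rceil+1$. This takes
$2(\lceil X/2\rceil+1)\le2^{g-1}+2\le2^g$ symbols. The remembered sign
lets Theorem~\ref{thm:suf} meet~\eqref{eq:suf0} for all parameters,
including those for which~\eqref{eq:suf0} is zero. \rend
\end{remark}

\section{Extension to policies with memory}\label{sec:memory}

The policy of Theorem~\ref{thm:suf} is not memoryless, but its packet
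sizes are fixed in advance. We now show that the necessary condition
holds for all policies of this kind, so that the two bounds apply to a
common class. The sensor may use everything it has observed. The
controller may use $\hat x(0)$ and all past symbols and reception times.

\begin{theorem}\label{thm:mem}
Fix $\hat x(0)$. Consider a policy whose $k$th alphabet has a size $M_k$
fixed in advance, and which is valid for all $w(0)$ in an interval
$I\subseteq(-1,1)$ of length $\ell>0$. Then
\begin{equation}\label{eq:kraft}
 M_1\cdots M_N\ge\frac{\ell}{2}\,\kappa^N\qquad\text{for all }N\ge1.
\end{equation}
If the policy satisfies Assumption~\ref{as:nu}, then~\eqref{eq:nec}
and~\eqref{eq:nec0} hold for the execution in that assumption.
\end{theorem}
\begin{proof}
Let $\tau=\ln(1/\rho_0)/a$ and $t_c^0=-\tau$. Since
$|w(t_c^+)|\le\rho_0$, we have $t_s^k\ge t_c^{k-1}+\tau$ for all $k$.
Let the channel deliver packet $k$ at
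\[
 t_c^k=t_c^{k-1}+\tau+n_k\gamma,
\]
where $n_k$ is the least positive integer for which $t_c^k\ge t_s^k$.
All delays then lie in $[0,\gamma]$.

Call $n_1,\dots,n_N$, together with the first $N$ symbols, the
\emph{record}. The record determines the first $N$ reception times and
corrections. Therefore $w(t_c^{N+})=e^{at_c^N}w(0)-c$, where $c$ depends
only on the record. As $|w(t_c^{N+})|\le\rho_0$, the values of $w(0)$
with a given record lie in an interval of length
\[
 2\rho_0e^{-at_c^N}=2\rho_0^N e^{-a\gamma(n_1+\dots+n_N)}.
\]
If fewer than $N$ packets are ever sent, then $w$ vanishes after a
shorter, possibly empty, record, and that record determines $w(0)$. So
our intervals cover all but countably many points of $I$. Summing over
records,
\[
 \ell\le2M_1\cdots M_N\Big(\rho_0\sum_{n\ge1}e^{-a\gamma n}\Big)^N
 =2M_1\cdots M_N\,\kappa^{-N}.
\]
This proves~\eqref{eq:kraft}. In every execution, the first $N$ packets
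thus carry at least $N\log\kappa+\log(\ell/2)$ bits. Together
with~\eqref{eq:T}, whose proof did not use memorylessness, this
gives~\eqref{eq:nec} and~\eqref{eq:nec0}.
\end{proof}

The next result locates the phase transition without
Assumption~\ref{as:nu}.

\begin{corollary}
Among policies with packet sizes fixed in advance, there is a valid one
with only finitely many nonempty packets if and only if
$\gamma\le\gamma^*$.
\end{corollary}
\begin{proof}
If $\gamma>\gamma^*$, then $\kappa>1$, and~\eqref{eq:kraft} forces
$M_k>1$ infinitely often. If $\gamma\le\gamma^*$, send the sign once and
use~\eqref{eq:dec} with $q=t_c$. The sign is preserved, and
$\varepsilon\le1-e^{-a\gamma}=\kappa\eta\le\eta$, so the policy is
valid.
\end{proof}

\begin{remark}
The bound~\eqref{eq:nec0} can fail if a policy may both use memory and
adapt its packet sizes, so some restriction on the policy is needed.
Take the policy of Theorem~\ref{thm:suf} and fix $z^*$ with
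$0<|z^*|<v_0$. Add to the first alphabet a symbol meaning $z(0)=z^*$.
After receiving it, the controller knows $z$ and all triggering times
exactly. Using empty packets, it can then leave
$|z(t_c^+)|=r\,v(t_s)$ at every reception. With zero delays, this
execution satisfies Assumption~\ref{as:nu} with $\nu=1$. Yet every
execution obeys~\eqref{eq:suf}. As $\gamma\to\infty$, the right side
of~\eqref{eq:suf} tends to $a/\ln2$, while that of~\eqref{eq:nec0} tends
to the larger value $(1+A/\sigma)\,a/\ln2$.

The unmodified policy does not conflict with Theorem~\ref{thm:mem}. It
has $\varepsilon_k\le\eta$, so it can satisfy Assumption~\ref{as:nu}
only with $\nu\ge e^{A\gamma}/(1+2r)$. \rend
\end{remark}

\section{Conclusions}

The scalar rate bounds of~\cite{KTCF} follow from the identity
$a\Delta_k'=\ln(1/\varepsilon_k)$, a comparison of lengths, and one
rounding of the triggering time. The necessary bound, under
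$\nu$-precision, holds for memoryless policies and for policies with
prescribed packet sizes. In the second class, the payload can eventually
be omitted exactly when $\gamma\le\ln(1+\rho_0)/(A+\sigma)$. We have not
determined the optimal rate above this threshold. Coupled coordinates
and disturbances also require further work, since~\eqref{eq:key} relies
on the scalar equation $\dot z=Az$.

\begin{thebibliography}{13}

\bibitem{TM}
S.~Tatikonda and S.~Mitter, ``Control under communication constraints,''
\emph{IEEE Trans. Autom. Control}, vol.~49, no.~7, pp. 1056--1068, 2004.

\bibitem{NE}
G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear
systems with finite feedback data rates,'' \emph{SIAM J. Control
Optim.}, vol.~43, no.~2, pp. 413--436, 2004.

\bibitem{Tab}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing
control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9,
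pp. 1680--1685, 2007.

\bibitem{KB}
E.~Kofman and J.~H. Braslavsky, ``Level crossing sampling in feedback
stabilization under data-rate constraints,'' in \emph{IEEE Conf.
Decision and Control}, 2006, pp. 4423--4428.

\bibitem{Ling}
Q.~Ling, ``Bit rate conditions to stabilize a continuous-time scalar
linear system based on event triggering,'' \emph{IEEE Trans. Autom.
Control}, vol.~62, 2017.

\bibitem{LBA}
S.~Linsenmayer, R.~Blind, and F.~Allg\"ower, ``Delay-dependent data rate
bounds for containability of scalar systems,''
\emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp. 7875--7880, 2017.

\bibitem{KTCF}
M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti,
``The value of timing information in event-triggered control,''
arXiv:1609.09594.

\bibitem{time}
M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti,
``Time-triggering versus event-triggering control over communication
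channels,'' in \emph{IEEE Conf. Decision and Control}, 2017,
pp. 5432--5437, arXiv:1703.10744.

\bibitem{dist}
M.~J. Khojasteh, M.~Hedayatpour, J.~Cort\'es, and M.~Franceschetti,
``Exploiting timing information in event-triggered stabilization of
linear systems with disturbances,'' arXiv:1805.01969.

\bibitem{Wit}
H.~S. Witsenhausen, ``The zero-error side information problem and
chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~5,
pp. 592--593, 1976.

\bibitem{EES}
R.~B. Eggleton, P.~Erd\H{o}s, and D.~K. Skilton, ``Colouring the real
line,'' \emph{J. Combin. Theory Ser. B}, vol.~39, pp. 86--100, 1985.

\bibitem{GH}
J.~Giles and B.~Hajek, ``An information-theoretic and game-theoretic
study of timing channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48,
no.~9, pp. 2455--2477, 2002.

\bibitem{Sh}
C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell
Syst. Tech. J.}, vol.~27, pp. 379--423, 1948.

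\end{thebibliography}
\end{document}
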